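# On the Power of Probing in MRF Partial Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Roof duality labels part of an MRF optimally using one maximum flow. Kohli et al. (2008) showed that the standard LP relaxation already respects every label found in this way. The algorithm they recommend also uses *probing*, which their theorem does not cover. We determine the power of probing. A lower bound on an energy can be certified by probing a polynomially larger energy that contains it if and only if the bound has a polynomial-size Extended Frege proof. It follows that probing solves energies on $N$ nodes for which $\Omega(\sqrt N/\log N)$ levels of the Lasserre hierarchy are not tight. Any linear or semidefinite relaxation that is tight wherever probing succeeds has size $2^{N^{\Omega(1)}}$. We also identify a relaxation that does respect probing on stable set energies: its labels are subspaces.

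## 1. Introduction

Minimizing the energy of a Markov Random Field (MRF) is NP-hard, yet the optimal labels of many variables can often be found quickly. The basic tool for binary variables is roof duality, or QPBO (Hammer et al., 1984; Boros & Hammer, 2002). Probing strengthens it. It fixes a variable to each value in turn, runs QPBO, and stores the consequences as hard constraints (Boros et al., 2006; Rother et al., 2007).

**Partial Optimality and Linear Programming** Kohli et al. (2008) applied both techniques to binarized multi-label energies, calling them MQPBO and MQPBO-P. Their Theorem 2 states that optimal solutions of the standard relaxation LP-1 give no weight to a label rejected by MQPBO. Shekhovtsov (2014) brought several other partial optimality methods under the same relaxation. Such a method can solve a problem completely only if LP-1 is tight.

These results leave out probing, although the experiments of Kohli et al. depend on it. A probe conditions on just one variable, so one might expect a few levels of a standard hierarchy to account for it.

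**Comparing Probing with Convex Relaxations** We show that probing is as strong as Extended Frege. This proof system allows arbitrary new Boolean variables to be defined, and no superpolynomial lower bound is known for it.

Given a proof of $E\ge\beta$, we construct a larger binary energy on which one sweep of probing labels every node and certifies the bound (Theorem 1). The proof is carried by auxiliary nodes, all of which are 0 on the embedded labelings of $E$. A convex relaxation therefore gains nothing from them. Conversely, every run of probing yields an Extended Frege proof (Theorem 2).

The separations from convex relaxations follow (Corollaries 1 and 2). They apply to MQPBO-P, which is binary probing when there are two labels. The numbering of the nodes is part of our construction, and we make no claim that other orders succeed.

**Related Work** Our intermediate graph calculus uses weighted forms of known stable set reductions: domination, unconfined vertices (Xiao & Nagamochi, 2013) and folding (Chen et al., 2001). The closest separations we know concern operations inverse to folding, which can raise the rank for the weaker Lovász–Schrijver semidefinite operator (Lipták & Tunçel, 2003).

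Pitassi and Urquhart (1995) proved that another graph calculus, that of Hajós, is equivalent to Extended Frege. Improving maps give strong proof systems for satisfiability (Heule et al., 2017), and our converse follows the idea of their simulation by Kiesl et al. (2018). In those systems a prover supplies the inferences. Here a fixed maximum flow algorithm must find them, although it assumes only one literal at a time and stores only two-literal clauses.

## 2. Energy Minimization

### 2.1. Roof Duality and Probing

Consider a pairwise binary energy with a set $\mathcal C$ of hard clauses, each having one or two literals. As in Kohli et al. (2008), LP-2 denotes its local polytope relaxation. Let $A(\mathcal C)$ be the set of literals equal to 1 in every optimal solution of LP-2. If LP-2 is infeasible, this is the set of all literals.

We use the following facts (Hammer et al., 1984; Boros & Hammer, 2002).

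- **(P1)** LP-2 has half-integral vertices, and one maximum flow computes $A(\mathcal C)$.
- **(P2)** Every minimizer of the energy satisfies $A(\mathcal C)$.
- **(P3)** Overwriting a feasible solution of LP-2 with $A(\mathcal C)$ keeps it feasible and does not increase its cost.

To *record* a clause means to add it to $\mathcal C$. A *sweep* of probing first records the literals of $A(\mathcal C)$ as unit clauses. It then treats the nodes $r=1,\dots,N$ in order:

1. Compute $A_1=A(\mathcal C\cup\{r\})$ and $A_0=A(\mathcal C\cup\{\bar r\})$.
2. Record $r\to q$ for $q\in A_1$, $\bar r\to q$ for $q\in A_0$, and the unit clause $q$ for $q\in A_0\cap A_1$.
3. Record the literals of $A(\mathcal C)$ for the enlarged $\mathcal C$.

This is probing with all directed constraints stored and with a contraction written as two implications. It *solves* the energy if every node ends up fixed by a unit clause.

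The energies we construct are *stable set energies*
$$E'(z)=\text{const}-\sum_v w_vz_v,$$
with a hard clause $\bar z_u\vee\bar z_v$ on each edge of a graph. For these, LP-2 maximizes $\sum_v w_v\nu_v$ over $\nu\in[0,1]^N$, subject to the literals of each clause summing to at least 1. Merging parallel edges after a contraction adds nothing here, because step 2 already records any unit clause that would result.

### 2.2. Certificates of Lower Bounds

Fix a sufficiently large constant $d$. Implicit constants may depend on it. Let
$$E(x)=\sum_S\theta_S(x_S)$$
have $n\ge2$ Boolean variables, integer potentials, and scopes $S$ of size at most $d$. This includes binarized multi-label energies, with large constants for their hard constraints. A *term* is a product of at most $d$ literals.

A *gate* is a new variable $y_j$ together with a defining Boolean function $\phi_j$ of between 1 and $d-1$ earlier variables. Put $\mathrm{err}_j=[y_j\ne\phi_j]$. A *certificate* of $E\ge\beta$ is an identity
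$$E-\beta+\sum_jM_j\,\mathrm{err}_j=\sum_k\lambda_kT_k, \tag{1}$$
valid for all Boolean $x$ and $y$, with terms $T_k$ and nonnegative integers $M_j,\lambda_k$.

Its *size* $s$ counts variables, gates, scopes and terms. Its *depth* $h$ is the depth of the circuit of gates. Its *weight* $W$ is 1 plus the sum of the absolute values of all potentials and coefficients. Any nonnegative integer function of $d$ variables is a sum of terms, so a sum of valid local inequalities gives a certificate.

An *Extended Frege proof* (Cook & Reckhow, 1979) of $E\ge\beta$ refers to the usual encoding. For a large enough $\kappa$, a circuit of adders computes $E-\beta+2^\kappa$, and the statement is that bit $\kappa$ is set.

**Statement 1.** *Certificates and Extended Frege proofs can be converted into each other with polynomial growth in bit length.*

*Proof.* Given a proof, introduce a gate for each subformula and extension variable. Each inference gives an inequality on boundedly many variables,
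$$\bar y_{\rm conclusion}\le\sum\bar y_{\rm premise}+\sum\mathrm{err}_j .$$
Adding these with multipliers of polynomial bit length bounds the negation of bit $\kappa$ by a combination of errors. An adder with inputs $a,b,c$, sum $y$ and carry $y'$ satisfies
$$a+b+c+3(\mathrm{err}_y+\mathrm{err}_{y'})\ge y+2y' .$$
Adding these inequalities, weighted by powers of 2, gives (1).

Conversely, introduce a gate for every monomial of degree at most $d$. Then $T_k\ge0$, $\mathrm{err}_j\le0$ and the adder equations are linear constraints, each implied by boundedly many definitions. So (1) yields a cutting plane refutation of $E\le\beta-1$. Extended Frege simulates cutting planes polynomially (Cook et al., 1987). □

## 3. Certifying Lower Bounds by Probing

Call a pairwise binary energy $E'$ a *host* for $E$, of scale $D>0$, if there is a map $x\mapsto z(x)$ to feasible labelings such that each coordinate depends on at most $d$ variables and
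$$E'(z(x))=D\,E(x)\qquad\text{for all }x .$$
If $\min E'>D(\beta-1)$, then solving the host proves the integer bound $E\ge\beta$.

**Theorem 1.** *Let $E\ge\beta$ have a certificate of size $s$, depth $h$ and weight $W$. There are a graph on $O(s^2)$ numbered nodes and a number $D_0=s^{O(1)}$ with the following property. For every integer $D\ge D_0$, the graph carries a stable set energy $E'$, constructible in polynomial time, such that:*

- *(a) $E'$ is a host for $E$ of scale $D$, with integer weights at most $2^{O(h)}s^{O(1)}WD$;*
- *(b) $\min E'\ge D\beta-D_0/2$;*
- *(c) one sweep of probing solves $E'$.*

*The coordinates of $z(x)$ are the indicators of assignments to the scopes and to the pairs of variables of $E$, together with zeros. The positions of the indicators depend only on $n$ and the scopes.*

### 3.1. Converting Certificates into Graph Derivations

Write $\partial u$ and $\partial V$ for the sets of neighbors of a vertex and of a set. A *derivation* is a sequence $G_0,\dots,G_L$ of graphs with positive integer vertex weights $w$. Its vertices are called *tokens*. Each step is one of the following.

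- **Add.** Add a new token with any weight and any neighbors, other than hubs of earlier folds.
- **Shift.** Delete $u$, given an independent set $V\subseteq\partial u$ with $w(V)\ge w(u)$ and $\partial V\setminus\{u\}\subseteq\partial u$. One exception $b$ to this last inclusion is allowed. It must have a neighbor $b'\notin\partial u\cup\{u\}$ with $w(b')\ge w(b)$ and $\partial b'\subseteq\partial u\cup\{b\}$, and $b$ must be deleted before $b'$.
- **Fold.** Delete $u$ and $u'$, given distinct tokens $v,a$ such that all four have equal weight, $\partial v=\{u,u'\}\subseteq\partial a$, and $\partial a\setminus\{u,u'\}\subseteq\partial u\cup\partial u'$. The token $v$ is the *hub* of the fold. It stays isolated from then on.

No step decreases the maximum weight of an independent set. For a shift, an independent set containing $u$ can exchange $b$ for $b'$ if necessary, and then $u$ for $V$. For a fold, exchange $\{u,u'\}$ for $\{a,v\}$, or a single one of $u,u'$ for $v$.

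A nonnegative combination of terms has a *conflict graph* (Boros & Hammer, 2002). It has one token for each term, weighted by its coefficient. Two tokens are adjacent when they contain complementary literals. Isolated tokens with the empty term, including the hubs, are *constants*.

The *table* of weight $\omega$ on a set of variables consists of one token of weight $\omega$ for each assignment to the set. It is a clique, and it represents the constant function $\omega$.

Let $G_0$ contain, for each scope $S$ and each assignment $\sigma$ to it, a token of weight $1+\max\theta_S-\theta_S(\sigma)$. Let it also contain a table on each pair of variables of $E$. Then $G_0$ is the conflict graph of $K_0-E$ for a constant $K_0$.

**Lemma 1.** *The pair tables can be given weights at most $2^{O(h)}s^{O(1)}W$ so that some derivation of length $O(s^2)$ leads from $G_0$ to an edgeless graph of total weight $K_0-\beta$. This graph contains a token that is not a hub.*

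*Proof.* We first build four operations on conflict graphs. Each takes boundedly many steps.

*Split.* A token $u$ can be replaced by two tokens with the same term and the same total weight. Add both, adjacent to $u$ and to its old neighbors, and shift $u$ into them.

*Merge.* Pairwise conflicting tokens of weight $\omega$ that all contain the term $T$ can be replaced by one token $T$ of weight $\omega$. Add it, adjacent to them and to all tokens conflicting with $T$, and shift them into it one by one.

*Inherit.* Let $Q$ be a clique, and let $u\notin Q$ be adjacent to all of $Q$ except one token $u'$. Suppose all these tokens have weight $\omega$. Add $v$ of weight $\omega$, adjacent to $Q\cup\{u\}$, and shift each token of $Q\setminus\{u'\}$ into $v$. Add $a$ of weight $\omega$, adjacent to $u$, $u'$ and all their neighbors except $v$. Then fold. This replaces $u$ by the product of the terms of $u$ and $u'$, and replaces $Q$ by the constant $\omega$.

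*Refine.* Let $Y$ be a token of weight $\omega$ with term $T=\ell_1\cdots\ell_k$, and let $c$ be another variable. We replace $Y$ by $Tc$ and $T\bar c$. This uses $2k-1$ tables of weight $\omega$ on the pairs $(\ell_i,c)$, and each of them becomes a constant. Write $c^1=c$ and $c^0=\bar c$. All tokens added below have weight $\omega$.

Take a table on $(\ell_1,c)$ and call its token $\ell_1c^\gamma$ by the name $B_\gamma$. Add a token $e$ adjacent to this table and to $Y$. Shift the two tokens containing $\bar\ell_1$ into $e$. Now
$$\partial e=\{B_0,B_1,Y\}. \tag{2}$$

For $i=2,\dots,k$ and $\gamma=0,1$, take a fresh table $Q$ on $(\ell_i,c)$. Perform Inherit with $u=B_\gamma$ and $u'=\ell_ic^\gamma$. Its hypothesis fails in just one place: the token $\bar\ell_ic^\gamma$ is not adjacent to $B_\gamma$. However, that token is adjacent to $B_{1-\gamma}$ and to $Y$. By (2), it can still be shifted, with exception $b=B_\gamma$ and $b'=e$. Call the resulting product $B_\gamma$ again. Then (2) continues to hold.

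At the end $B_\gamma$ has term $Tc^\gamma$. Add a token adjacent only to $e$ and $Y$, and shift both into it. This deletes $e$ after all the exceptions and restores a conflict graph.

Repeated refinement builds a table on any set of at most $d$ variables from boundedly many tables on its pairs. A one-variable table comes from merging a table on that variable and a variable of $E$.

*Introducing the gates.* Process the gates in order of depth. For $y_j$, build a table on its inputs, and append to each term the literal of $y_j$ prescribed by $\phi_j$. The graph does not change, because $y_j$ occurs nowhere else. Call this clique the *gate table*.

For every earlier variable $c$, we obtain a table on $(y_j,c)$ as follows. Build a table on $c$ and the inputs of $y_j$. Let each of its tokens inherit from its own copy of the gate table, obtained by splitting. Merge according to the values of $(y_j,c)$, adding a token for any missing value.

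Choose the weights backwards, so that each table has enough weight for its later uses and the gate table retains weight $M_j$. Every consumed table has become a constant of the same weight. After $O(s^2)$ steps the graph therefore represents
$$K_0-E-\sum_jM_j\,\mathrm{err}_j ,$$
and tables on all pairs of variables and gates are available.

*Cancelling.* Add the tokens $T_k$ with weights $\lambda_k$. By (1), the represented function is now the constant $K_0-\beta$.

Let $P$ be the formal sum of the tokens other than pair tables and constants. Eliminate negative literals by $T\bar c=T-Tc$. The multilinear form of a constant function has no other monomials, so as formal sums
$$P=\sum_ia_i\,(T_i'-T_i'c_i-T_i'\bar c_i)+\sum_cb_c\,(c+\bar c). \tag{3}$$
There are $O(s)$ summands, the $T_i'$ are nonempty, and the coefficients are integers of total size $O(W+s)$.

Build a table of weight $1+\sum_i|a_i|$ on the variable set of each term in (3). If $a_i>0$, split off a token $T_i'$ of weight $a_i$ and refine it by $c_i$. If $a_i<0$, split off $T_i'c_i$ and $T_i'\bar c_i$ with weight $-a_i$ and merge them.

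By (3), all assignments to any one variable set now have the same total weight. Repeatedly take one token for each assignment, split them down to their smallest weight, and merge them into a constant. Each round exhausts a token, so $O(s^2)$ rounds leave only constants. The represented function has not changed, so their total weight is $K_0-\beta$.

Cancelling demands a total weight of $s^{O(1)}W$ from the pair tables. One unit of demand on a pair containing a gate creates $O(1)$ units on earlier pairs. Within two such generations, the larger depth in the pair decreases. The demand on $G_0$ is therefore at most $2^{O(h)}s^{O(1)}W$. □

### 3.2. Probing a Derivation

We now put all stages of the derivation into one graph $\Gamma$.

First prefix the derivation with steps that replace each token of $G_0$, in a fixed order, by a copy. Each replacement is an Add followed by a Shift. Let $L$ be the resulting length. For a deleting step $t$, let $U_t$ be the deleted set. Let $V_t$ be $V$ for a shift and $\{a,v\}$ for a fold.

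Put $\tau(u)=0$ on $G_0$. For any other token, let $\tau(u)$ be the step that deletes it, or $L+1$ if there is none. Let $D\ge D_0=22L^3$. The components of $\Gamma$ are as follows.

- **Tokens.** All tokens appear, with weights $\tilde w(u)=Dw(u)+4L\tau(u)$. They keep their edges from the graphs $G_t$. Two tokens that never occur in the same $G_t$ are also adjacent.
- **Guides.** Each deleting step $t$ has a node $p_t$ of weight 1. It is adjacent to all tokens added after step $t$, and to $\partial V_t\setminus U_t$, taken in $G_{t-1}$.
- **Final nodes.** Two nodes $g,g'$ are adjacent to each other and to every node except the hubs. The weight of $g$ is $L+2$ plus the total weight of the non-hub tokens of $G_L$. The weight of $g'$ is one less.

Number the nodes step by step: $u,p_t$ for a shift and $u',u,p_t$ for a fold. Then comes $g'$, followed by the remaining nodes. Let $z^*$ select $g$ and all the hubs.

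**Lemma 2.** *The labeling $z^*$ is a maximum weight independent set of $\Gamma$. Its weight is at most $Dw(G_L)+11L^3$, and one sweep of probing fixes every node to $z^*$.*

*Proof.* The perturbation by $\tau$ makes each of the following exchanges gain at least $4L$:
$$U_t\text{ for }V_t,\qquad b\text{ for }b',\qquad \text{one folded token for its hub}. \tag{4}$$
So the maximum weight of an independent set of $G_t$ is nondecreasing in $t$ under $\tilde w$ too.

The tokens of an independent set of $\Gamma$ have pairwise intersecting lifetimes. These are intervals, so the tokens all lie in one $G_t$. An independent set avoiding $g$ and $g'$ therefore has weight at most $\tilde w(G_L)+L$. One containing $g$ or $g'$ otherwise contains only hubs. Hence $z^*$ is optimal, with weight
$$\tilde w(G_L)+L+2\le Dw(G_L)+11L^3 .$$

Now follow the sweep up to $g'$. The tokens of $U_t$, and the hub if step $t$ is a fold, become *finished* when the first token of $U_t$ is about to be probed. A guide becomes finished when it is about to be probed. A finished hub has only finished neighbors. Call a literal *safe* if it is true in $z^*$ and its node is finished.

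**Claim 1.** *Every recorded clause contains a safe literal.*

Clauses from a probe $r=1$ contain the safe literal $\bar r$. It remains to show that $A$ contains only safe literals when LP-2 is solved under $r=0$ or under no assumption.

By induction, $z^*$ satisfies the recorded clauses. It is a minimizer, so it satisfies $A$ by (P2). Choose an optimum $\nu$ in the relative interior of the optimal face. Its literals of value 1 are exactly those of $A$.

Let $I$ and $Z$ be the unfinished nodes with value 1 and 0, respectively. Then $I$ consists of hubs and possibly $g$. For each hub in $I$, its two folded tokens lie in $Z$ and together outweigh it. Different hubs have different folded tokens. If $g\in I$, then $Z$ also contains $g'$ and a non-hub token of $G_L$. Thus $\tilde w(Z)\ge\tilde w(I)$.

Lower $\nu$ by a small $\varepsilon$ on $I$ and raise it by $\varepsilon$ on $Z$. The edge constraints still hold, since every neighbor of $Z$ with value 1 lies in $I$. A recorded clause has a safe literal, whose value is positive and unchanged. Its other literal decreases only if it had value 1, so that clause still holds too. The new point is feasible and no worse, which forces $I=Z=\emptyset$. This proves the claim.

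**Claim 2.** *If an optimal $\nu$ vanishes on all neighbors of an unfinished guide $p$, then $\nu_p=1$.*

By the proof of Claim 1, a recorded clause containing $\bar p$ has the form $r\to\bar p$ and comes from a probe $r=1$. We show by induction that $r\to x$ was recorded with it, for some neighbor $x$ of $p$.

This is immediate for an infeasible probe. Otherwise, some clause prevents $p$ from increasing at a relative interior optimum. If that clause is an edge, a neighbor of $p$ belongs to $A_1$. If it is an earlier clause $r'\to\bar p$, then $r'\in A_1$, and by induction a neighbor of $p$ again belongs to $A_1$.

Consequently, when all neighbors of $p$ vanish, no clause prevents raising $p$ to 1. Since $p$ has positive weight, the claim follows.

**Claim 3.** *After $p_t$ has been probed, all tokens of $U_t$ are fixed to 0.*

We argue by induction, so earlier deleted tokens are already fixed to 0.

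Consider an exchange of $U$ for $V$ from (4), and a half-integral feasible $\nu$. Suppose that $m=\max_{u\in U}\nu_u>0$, and that $\nu$ vanishes on all neighbors of $V$ other than $U$ and the guides. Set $V$ and the hubs of earlier folds to 1. Set $U$ to 0, along with every guide not currently assumed true.

Every node of $V$ is adjacent to all of $U$, so it had value at most $1-m$. The gain is therefore at least $4Lm-L>0$. In each use below, the new point satisfies the edges and the current assumption. It also makes true every safe literal supplied by Claim 1 for the clauses recorded so far, so it is feasible. By (P1), all optimal solutions then vanish on $U$.

*For a shift*, consider the probe $u=1$. It forces to 0 all neighbors of $u$, including $g$, $g'$ and every token added later. If there is an exception, the exchange of $b$ for $b'$ forces $b$ to 0. So all neighbors of $p_t$ vanish.

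*For a fold*, the probe $u'=0$ permits the exchange of $u$ for the hub. Hence $u\to u'$ is recorded. The next probe, $u=1$, forces the neighbors of both $u$ and $u'$ to 0. Again all neighbors of $p_t$ vanish.

In both cases Claim 2 shows that $u\to p_t$ is recorded. Now probe $p_t$. Under $p_t=0$, this clause gives $u=0$. Under $p_t=1$, the exchange of $U_t$ for $V_t$ gives $u=0$. So $u$ is fixed to 0. After a fold, step 3 of the probe also fixes $u'$ to 0, by the exchange of $u'$ for the hub. This proves the claim.

Finally, probe $g'$. All deleted tokens are fixed to 0. Under $g'=0$, the node $g$ outweighs all its remaining neighbors together, so $z^*$ is the unique optimum of LP-2. Under $g'=1$, those neighbors also vanish. They are therefore fixed to 0. Only the edge $gg'$ and the hubs remain, and step 3 fixes them to $z^*$. □

*Proof of Theorem 1.* Apply Lemmas 1 and 2, and put $E'(z)=DK_0-\sum_v\tilde w(v)z_v$. Let $z(x)$ select the tokens of $G_0$ whose terms are true at $x$. Their weights are unperturbed, so $E'(z(x))=DE(x)$. Since $w(G_L)=K_0-\beta$, we have $\min E'\ge D\beta-11L^3$. The copying prefix puts the tokens of $G_0$ at positions $1,3,5,\dots$. □

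### 3.3. The Converse

**Theorem 2.** *Suppose that probing, in any order, solves a host $E'$ for $E$ with $\min E'>D(\beta-1)$. Then $E\ge\beta$ has an Extended Frege proof of size polynomial in the bit lengths of $E$ and $E'$.*

*Proof.* Only $O(N^2)$ probes and unconditional QPBO calls record a new clause. Introduce gates $z^0=z(x)$. If call $t$ probes $r$, let the gates $z^{t+1}$ be $z^t$ overwritten with $A_\alpha$, where $\alpha=z^t_r$. Leave $z^t$ unchanged in an infeasible branch. Treat an unconditional call as having a single branch.

By induction, the violation indicator of each current clause at $z^t$ has a certified upper bound by gate errors. Overwriting preserves each old clause and makes each new one true, and both facts are local. For an infeasible branch, Farkas' lemma bounds $[z^t_r=\alpha]$ by multiples of earlier clause violations.

By (P3), the decrease in cost under overwriting is a linear function that is nonnegative on LP-2 with $r=\alpha$. Farkas' lemma writes it as a combination of the constraints, with coefficients of polynomial bit length. Evaluate this identity at $z^t$, multiply by $[z^t_r=\alpha]$, and sum over $\alpha$. This certifies $E'(z^t)\ge E'(z^{t+1})$.

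The final unit clauses identify the last $z^t$ with the minimizer. Summing and clearing denominators gives a certificate for a multiple of $DE\ge\min E'$. This contradicts $E\le\beta-1$, and the second half of the proof of Statement 1 applies. □

Statement 1 and Theorems 1 and 2 together give the equivalence stated in the abstract.

## 4. Comparison with Relaxations

### 4.1. Hierarchies

**Corollary 1.** *For infinitely many $N$ there is a stable set energy on $N$ nodes, with polynomially bounded integer weights, that one sweep of probing solves and for which level $\Omega(\sqrt N/\log N)$ of the Lasserre hierarchy is not tight.*

*Proof.* Take a bounded-degree expander on vertices $1,\dots,n$, with a variable on each edge. Require parity $b_i$ at vertex $i$, where $\sum_i b_i$ is odd. Let $E$ count the violated constraints. Grigoriev (2001) gives a pseudo-expectation of degree $\Omega(n)$ under which $E$ has value 0.

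To certify $E\ge1$, place the edges at the leaves of a balanced binary tree. For a tree node $a$, let $y_{i,a}$ be the parity of the edges below $a$ that have exactly one end in $\{1,\dots,i\}$. Define it from the children of $a$, using the constant 0 for an empty sum. Reuse $y_{i-1,a}$ when no edge at $i$ lies below $a$. This takes $O(n\log n)$ gates, of depth $O(\log n)$.

Let $e_{i,a}$ indicate that $y_{i,a}\oplus y_{i-1,a}$ differs from the parity of the edges at $i$ below $a$. It vanishes identically at leaves and at reused gates. For any other node, with children $a'$ and $a''$,
$$e_{i,a}\le e_{i,a'}+e_{i,a''}+\mathrm{err}_{i,a}+\mathrm{err}_{i-1,a}.$$
Put $t_i=[y_{i,\rm root}\ne b_1\oplus\dots\oplus b_i]$. Then $t_0=0$, $t_n=1$, and
$$t_i\le t_{i-1}+e_{i,\rm root}+[\text{constraint }i\text{ is violated}].$$
All these inequalities are local. Their sum is a certificate of size $O(n\log n)$ and polynomial weight.

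Theorem 1, with $D=D_0$, gives a host with $N=O(n^2\log^2n)$ nodes, polynomial weights and minimum at least $D/2$. The map $z(x)$ has bounded degree and satisfies the hard constraints identically. It carries the pseudo-expectation to one of degree $\Omega(n)$ on the host, with value 0. □

Every optimal solution of this relaxation thus gives positive weight to a label that probing rejects. The same holds for the weaker Sherali–Adams relaxations, including LP-1.

### 4.2. Arbitrary Linear and Semidefinite Relaxations

Let $\mu(z)$ be the vector of unary and pairwise indicators of $z\in\{0,1\}^N$. A *relaxation of size $r$* is a set $Q$ that contains every $\mu(z)$ and is an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. This includes linear programs with $r$ inequalities. A hard constraint sets the corresponding indicator to 0.

**Corollary 2.** *A relaxation that is tight for every $N$-node energy solved by one sweep of probing has size $2^{N^{\Omega(1)}}$.*

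*Proof.* For odd $m$, let $f(j)=(j-m/2)^2-1/4$. This is a nonnegative integer at every integer $j$. For an $m$-set $S\subseteq\{1,\dots,n\}$, put $E_S(x)=f(\sum_{i\in S}x_i)$. Lee et al. (2015), in their lower bound for the correlation polytope, show that for a suitable $m=m(n)$ the matrix $(E_S(x))_{S,x}$ has positive semidefinite rank $2^{n^{\Omega(1)}}$.

Each bound $E_S\ge0$ has a certificate of polynomial size. Number the variables of $S$ as $x_1,\dots,x_m$, and define counting gates
$$c_{ij}=x_ic_{i-1,j-1}+\bar x_ic_{i-1,j},$$
with $c_{00}=1$ and out-of-range entries 0. Let $\rho_{ij}$ be the left side minus the right side, so $|\rho_{ij}|=\mathrm{err}_{ij}$. For a polynomial $q$, let $R_i(q)=\sum_jq(j)c_{ij}-q(x_1+\dots+x_i)$. Then $R_0(q)=0$ and
$$R_i(q)=R_{i-1}(q)+x_iR_{i-1}(\Delta q)+\sum_jq(j)\rho_{ij},$$
where $\Delta q(j)=q(j+1)-q(j)$. Thus $E_S$ differs from $\sum_jf(j)c_{mj}$ by an integer combination of the $\rho_{ij}$ times monomials of degree at most 2. Adding multiples of the errors gives (1).

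Use all pairs as scopes and apply Theorem 1. Pad the hosts to a common size $N=n^{O(1)}$ with isolated nodes that prefer 0. The map $z(x)$ is then the same for all $S$.

Let $Q'$ be the intersection of $Q$ with the affine hull of the points $\mu(z(x))$. It satisfies the hard constraints of every host. Tightness gives $E'_S/D\ge-D_0/(2D)$ on $Q'$. Letting $D\to\infty$, we obtain an affine function that is nonnegative on $Q'$ and equals $E_S(x)$ at $\mu(z(x))$.

The matrix of values of nonnegative affine functions at points of a set with a semidefinite description of size $r$ has positive semidefinite rank at most $r+1$ (Gouveia et al., 2013). The bound follows. □

### 4.3. A Relaxation That Respects Probing

Fix a dimension $k$. A *subspace labeling* of a stable set energy assigns a subspace $Z_v\subseteq\mathbb C^k$ to each node, with $Z_{\bar v}=Z_v^\perp$. A clause $q\to q'$ means $Z_q\subseteq Z_{q'}$, and a unit clause $q$ means $Z_q=\mathbb C^k$. The weight of the labeling is $\sum_vw_v\dim Z_v/k$. These are the projective packings of Roberson (2013). They satisfy the analogue of Theorem 2 of Kohli et al.

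**Theorem 3.** *Every maximum weight subspace labeling satisfies all clauses recorded by probing, in any order.*

*Proof.* Suppose the labeling satisfies the current clauses. Let $A$ be the set obtained by assuming a literal $r$, and put $R=Z_r$. For an unconditional call, put $R=\mathbb C^k$. If the probe is infeasible, chains of implications lead from $r$ and the unit clauses to complementary literals, so $R=0$.

Otherwise, replace $Z_q$ by $Z_q+R$ for every $q\in A$. Since $A$ is closed under implications, all current clauses still hold. The dimension increases by
$$\delta_q=\dim R-\dim(Z_q\cap R).$$
We have $\delta_q\ge\delta_{q'}$ for every clause $q\to q'$ within $A$. Also $\delta$ vanishes on $r$ and on the unit clauses.

Take a relative interior optimum of LP-2 and lower each $q\in A$ by $\varepsilon\delta_q$. By these relations, the result is feasible for small $\varepsilon$. If $\delta\ne0$, it has strictly smaller weight, by the definition of $A$. The change to the subspaces goes in the opposite direction, so it strictly increases their weight, a contradiction.

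Hence $R\subseteq Z_q$ for all $q\in A$. If $q\in A_0\cap A_1$, then $Z_q$ contains both $R$ and $R^\perp$, so it equals $\mathbb C^k$. □

This explains the pair tables in Theorem 1. The conflict graph of the 24 satisfying local assignments of the magic square (Mermin, 1990) has independence number 5, but it has a subspace labeling of weight 6. By Theorem 3, probing cannot solve any graph that has optimum below $6D$ and contains this one as an induced subgraph with weights $D$.

A pair table attains its full weight only when the subspaces of its two variables commute. Our Refine operation is modeled on the Foulis–Holland theorem, which derives the distributive law from commutation (Kalmbach, 1983).

## 5. Conclusions

QPBO and MQPBO never improve on the standard relaxation. Once probing is added, no linear or semidefinite relaxation of size $2^{N^{o(1)}}$ is tight on all the instances they solve. Up to polynomial factors, probing on hosts certifies exactly the bounds that Extended Frege can prove.

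Our hosts are dense graphs built from proofs, and our separations concern tightness. It remains open whether the construction can be made independent of the probing order, and whether the level in Corollary 1 can be raised to $\Omega(N)$.
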